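# NORMAL CRITICAL VALUES FOR THE ISOTONIC TEST OF HOMOGENEITY ARE ASYMPTOTICALLY ROBUST ON SQUARE GRIDS BUT NOT IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Critical values for testing homogeneity against a partially ordered alternative are commonly found by simulating normal errors. We determine when they remain correct for other error laws on the grid $\{1,\dots,n\}^d$, with equal weights, independent identically distributed errors and $n\to\infty$. For $d=2$, as for $d=1$, they are asymptotically correct for every error law with a finite moment of order greater than two. For every $d\ge3$ there are symmetric log-concave error laws, arbitrarily close to the normal, under which a true hypothesis is rejected with probability tending to one. The planar result rests on a geometric property of isotonic regression: on small scales, the level curves fitted to noise run mostly parallel to the axes.

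*AMS subject classification.* Primary 62G10; secondary 62F30, 60F05.

*Key words and phrases.* Isotonic regression, chi-bar-square, robustness, up-right matching.

## 1. Introduction.

Under normal errors, the likelihood ratio statistic $\bar\chi^2_k$ for homogeneity of $k$ means against an isotonic alternative has a null distribution which is a mixture of chi-square distributions [2]. For most partial orders the mixing probabilities have no usable formula. Lee [11] developed the Min-Max algorithm, tried it on arrays in two and three dimensions, and proposed to obtain these probabilities by fitting simulated normal data. When each cell holds one observation, or a few, the cell means need not be close to normal. The question is then whether the simulated critical values still apply.

For a simple order the answer is favorable. The number of levels is distribution-free for continuous errors [18], the mean of the statistic depends only on the error variance [17], and its law has an exact representation by a random permutation [1]; see also [9].

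Much less is available for grids of dimension $d\ge2$. Let $\delta$ be the expected number of levels under normal errors. Chatterjee, Guntuboyina and Sen [4] and Han et al. [10] placed $\delta$ between multiples of $(\log k)^2$ and $(\log k)^8$ for $d=2$, and within logarithmic factors of $k^{1-2/d}$ for $d\ge3$. Goldstein, Nourdin and Peccati [8] proved a central limit theorem under normal errors. Leading constants for related Gaussian variational problems in the plane were obtained in [5] and [15]. Results on the leading order cannot settle our question. The statistic has mean $\delta-1$ and standard deviation of order $\delta^{1/2}$, so the effect of the error law must be controlled to relative precision $o(\delta^{-1/2})$.

We show that normal critical values are asymptotically correct in the plane, and that they can fail completely in every higher dimension. The results are stated in Section 3. Sections 4 to 6 treat the plane. Section 7 treats $d\ge3$ by means of an exact identity for solution blocks, valid on every partial order. The consequences for testing are collected in Section 8.

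## 2. Some terminology.

Let $X=\{1,\dots,n\}^d$ have the coordinatewise order, and put $k=n^d$ and $N=\lceil\log_2n\rceil$. All weights equal one. For a function $g$ on $X$, write $g(S)=\sum_{x\in S}g(x)$ and $\mathrm{Av}(S)=g(S)/|S|$. Let $g^*$ be the isotonic regression of $g$, and set

$$F(g)=\|g^*\|^2=\langle g,g^*\rangle,\qquad \bar\chi_k^2(g)=F(g)-g(X)^2/k .$$

Over isotonic functions $f$ we have $F(g)^{1/2}=\max_{\|f\|\le1}\langle g,f\rangle$ and $F(g)=\max_f\{2\langle g,f\rangle-\|f\|^2\}$. Thus $F^{1/2}$ is subadditive and 1-Lipschitz, and

$$F(h)\ge F(g)+2\langle h-g,g^*\rangle. \tag{2.1}$$

As in [11], a *block* is a nonempty intersection $B$ of a lower and an upper set such that $\mathrm{Av}(U\cap B)\le \mathrm{Av}(B)$ for every upper set $U$ meeting $B$. An isotonic function equals $g^*$ exactly when each of its values is taken on a block having that average [2]. We call these the *solution blocks*. It follows that

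$$L_\lambda=\{x:g^*(x)<-\lambda\}\quad\text{minimizes}\quad g(L)+\lambda|L| \tag{2.2}$$

among lower sets $L$. The minimum is $\sum_x\min\{g^*(x)+\lambda,0\}$, and every minimizer lies between $L_\lambda$ and $\{g^*\le-\lambda\}$.

A *box* is a product of intervals. For a box $Q$ let

$$W_g(Q)=\max\{|g(L\cap Q)|:L\text{ a lower set}\}.$$

Fix $q\in(2,3]$ and $A<\infty$, and put $p=(2+q)/2$. An array $g$ is *standard* if its entries are independent and identically distributed with mean 0, variance 1 and $E|g(x)|^q\le A$. The letter $z$ denotes an array of independent $N(0,1)$ variables. Positive constants $c,C$ depend only on $d,q,A$ unless stated otherwise, and $n$ is taken large in all proofs.

Let $\ell$ be the number of solution blocks of $z$. Given $\ell$, the law of $\bar\chi_k^2(z)$ is $\chi^2_{\ell-1}$ [2]. Hence $\delta=E\ell=EF(z)$.

LEMMA 2.1. *For every $a$ and every $u>0$, $\Pr\{a\le\bar\chi^2_k(z)\le a+u\}\le C(u\delta^{-1/2}+\delta^{-1})$.*

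PROOF. The Gaussian Poincaré inequality gives $\operatorname{Var}\ell\le\operatorname{Var}\bar\chi_k^2(z)\le4\delta$. So $\Pr(\ell<\delta/2)\le16/\delta$. For $\nu\ge2$ the $\chi^2_\nu$ density is at most $C\nu^{-1/2}$. □

Besides classical inequalities, we use three published results.

(A) *Up-right matching* ([12], [16]; see also [6]). Give independent fair signs to $m$ independent uniform points of the unit square. The expected maximum, over lower sets of the square, of the sum of the signs in the set is of exact order $m^{1/2}(\log m)^{3/4}$. By Hall's theorem, this maximum is the number of plus points left unmatched in a maximum up-right matching.

(B) *Counting lower sets* [3]. For $d\ge2$, at most $\exp(Ca^{1-1/d})$ lower sets of $\mathbb N^d$ have $a$ elements. In particular a cube of side $r$ has at most $\exp(Cr^{d-1})$ lower sets.

(C) *Freedman's inequality* [7]. Let $\Phi$ be a function of $m$ independent variables, each of variance 1 and bounded by $b$. If $\Phi$ is 1-Lipschitz in each variable, then

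$$\Pr\{|\Phi-E\Phi|>u\}\le2\exp\{-u^2/(2m+2bu)\}. \tag{2.3}$$

Indeed, its martingale differences are bounded by $2b$ and have conditional variances at most 1.

## 3. The main results.

THEOREM 3.1. *Let $g$ be a standard array and let $n\ge3$. Then*

$$\sup_u\big|\Pr\{\bar\chi^2_k(g)>u\}-\Pr\{\bar\chi^2_k(z)>u\}\big|\le
\begin{cases}C(\log n)^{-1/4},&d=1,\\ C(\log\log n)^2(\log n)^{-1/16},&d=2.\end{cases}$$

The case $d=1$ follows quickly from [1] and is included for comparison. For $d=2$ we show that $\delta^{1/2}\ge cN^{7/4}$ and prove the following.

THEOREM 3.2. *Let $d=2$. A standard array $g$ can be coupled with $z$ so that, outside an event of probability $CN^{-1/4}$,*

$$|F(g)-F(z)|\le CN^{27/16}(\log N)^2 .$$

THEOREM 3.3. *Let $d\ge3$. Every total variation neighborhood of $N(0,1)$ contains a law with variance 1 and a smooth, symmetric, log-concave density which has the following property. There is an $\eta>0$ such that, if the entries of $g$ are independent with this law, then as $n\to\infty$*

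$$\Pr\{\bar\chi_k^2(g)>(1+\eta)\delta\}\to1,\qquad\text{whereas}\qquad \bar\chi_k^2(z)/\delta\to1\ \text{ in probability}.$$

For Theorem 3.2 we divide the grid into short horizontal and vertical tiles, and couple the arrays so that their tile sums nearly agree. What remains is the contribution of the tiles cut by the level curves of $g^*$. An estimate valid for arbitrary curves gives $N^{7/4}$ times a power of $\log N$, which just fails to be negligible.

The required saving comes from optimality. A curve which cuts many tiles obliquely could be improved a great deal if the grid were refined. But the total gain from refinement through $N$ dyadic scales is only of order $N^{3/4}$. At most scales, therefore, the optimal curves cannot be of this kind.

## 4. Methods for bounding the maximum lower set.

The first lemma holds for every $d$ and uses the dyadic localization of [4]. Partition $\{1,\dots,n\}$ into the sets $\{i:2^a\le\min(i,n+1-i)<2^{a+1}\}$, and split each set at the midpoint into at most two intervals. Let $\mathcal Q$ be the product partition of $X$.

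LEMMA 4.1. *For every $g$, $F(g)\le C\sum_{Q\in\mathcal Q}W_g(Q)^2/|Q|$.*

PROOF. Let $m_Q=\max_Q|g^*|$. On $Q$ we have $g^*=m_Q-\int_{-m_Q}^{m_Q}1\{g^*<u\}\,du$. Hence $\sum_{x\in Q}g(x)g^*(x)\le3m_QW_g(Q)$.

Take two boxes $Q^-$ and $Q^+$ whose sides are half those of $Q$, rounded up. Place the top corner of $Q^-$ at the bottom corner of $Q$, and the bottom corner of $Q^+$ at the top corner of $Q$. These boxes lie in $X$ and have bounded overlap as $Q$ varies. By monotonicity, $|g^*|\ge m_Q$ throughout one of them. So $\sum_Q|Q|m_Q^2\le CF(g)$, and the Cauchy–Schwarz inequality completes the proof. □

From here until the proof of Theorem 3.1, let $d=2$. A point $(i,j)$ lies in column $i$ and row $j$. A lower set $L$ of a box is described by its nonincreasing row lengths. Let $L[u]$ be obtained by rounding these lengths down to multiples of $u$. The integration over thresholds in the next proof is a device from last passage percolation [13].

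LEMMA 4.2. *Let $Q$ have $P$ columns and $R$ rows. Let the $g(x)$ be independent with mean 0 and $L^p$ norm at most $v$. If $s$ is a power of 2, then*

$$E\max_L|g(L)-g(L[s])|\le Cv|Q|^{1/2}\log s .$$

*In particular, $EW_g(Q)\le Cv|Q|^{1/2}\log(2P)$.*

PROOF. It suffices to bound $E\max_L|g(L[u]\setminus L[2u])|$ by $Cv|Q|^{1/2}$ for each power $u$ of 2. The set in question is a descending staircase of rectangles of width $u$. Split the rows of each rectangle into maximal dyadic intervals, of which at most two have any given length $w$. For each $w$ we obtain two chains in the array of dyadic $u\times w$ rectangles. Here a chain moves strictly right and strictly down.

This array has at most $P'=P/u$ columns and $R'=R/w$ rows. The variables $\xi=|g(\text{rectangle})|/(v\sqrt{uw})$ are independent. They have bounded $L^p$ norms by the Marcinkiewicz–Zygmund inequality.

The probability that some chain has $j$ entries exceeding $y$ is at most $\mu^j/(j!)^2$, where $\mu=CP'R'y^{-p}$. The longest such chain therefore has mean length at most $\sum_j\min(1,e^2\mu/j^2)\le2e\mu^{1/2}$. Its length is also at most $\min(P',R')=\theta(P'R')^{1/2}$, where $\theta^2=\min(P'/R',R'/P')$. Integrating over $y$ gives

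$$E\max_{\text{chains}}\sum\xi\le C(P'R')^{1/2}\int_0^\infty\min(\theta,y^{-p/2})\,dy\le C(P'R')^{1/2}\theta^{1-2/p}.$$

Multiply by $v\sqrt{uw}$ and sum over dyadic $w$. The factors $\theta^{1-2/p}$ have a bounded sum. For the last assertion take $P<s\le2P$. □

For such an array on $X$, Lemmas 4.1 and 4.2 give the crude bound

$$E\{F(g)^{1/2}\}\le CvN^3. \tag{4.1}$$

LEMMA 4.3. (a) *There is a $c_0>0$ such that the sum $S$ of $s$ entries of a standard array can be coupled with $S'\sim N(0,s)$ so that $\|S-S'\|_p\le Cs^{1/2-c_0}$.*

(b) *On a box $Q$ with $P$ columns, a standard array $g$ can be coupled with $z$ so that $EW_{g-z}(Q)\le C|Q|^{1/2}\log\log(P+2)$.*

PROOF. By the Berry–Esseen and Chebyshev inequalities, the distribution functions of $S/\sqrt s$ and $S'/\sqrt s$ differ at $y$ by at most $\min(Cs^{1-q/2},y^{-2})$. Under the quantile coupling their $L^1$ distance is therefore at most $Cs^{-c}$. Their $L^q$ norms are bounded, and interpolation gives (a).

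For (b), let $s\ge2$ be the least power of 2 with $s^{c_0}\ge\log(2P)$. Apply (a) independently to consecutive row segments of length $s$. Then $(g-z)(L[s])$ is a lower set sum in the array of segments. By Lemma 4.2 its expected maximum modulus is at most $C|Q|^{1/2}$. The same lemma bounds the rounding errors for $g$ and for $z$ by $C|Q|^{1/2}\log s$. □

For a $P\times R$ box $Q$, define $\sigma(P,R)=|Q|^{-1/2}E\max_Lz(L)$. This is also the expected maximum of white noise over the lower sets of the unit square which are unions of cells of a $P\times R$ grid. Put $\sigma_j=\sigma(2^j,2^j)$ for $j\ge0$ and $\sigma_j=0$ for $j<0$. The sequence $\sigma_j$ is nondecreasing.

LEMMA 4.4. (a) *If $\max(P,R)\le\min(P',R')$, then $\sigma(P,R)\le\sigma(P',R')+3$.*

(b) *For large $j$, $cj^{3/4}\le\sigma_j\le Cj^{3/4}$.*

PROOF. The first grid has at most $2^{P+R}$ lower sets. Replace each by the union of the cells of the second grid which it contains. The area lost is at most $1/P'+1/R'$. The expected maximum of the noise lost is thus at most $(8\log2)^{1/2}<3$.

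For (b), put $P=2^j$ and take a Poisson number of points in (A), with mean $P^2$. The signed counts in the cells of the $P\times P$ grid are independent, with mean 0, variance 1 and a fixed law having all moments.

On each of the $2P-1$ rising diagonals, a lower set can cover only one cell partially, namely the first cell which it does not contain. So the partially covered cells lie in one of at most $4^P$ sets of at most $2P$ cells. By Chernoff's bound, the largest number of points in such a set has mean $O(P)$. Lemma 4.3(b) now shows that the expected maximum in (A) is $P\{\sigma_j+O(\log j)\}$. □

LEMMA 4.5. *For $d=2$, $\delta\ge cN^{7/2}$.*

PROOF. By (2.2), $F(z)\ge2\int_0^\infty\max_L\{-z(L)-\lambda|L|\}\,d\lambda$. For an integer $t\in[N/4,N/2]$, consider the boxes

$$Q_a=(2^{t+a},2^{t+a+1}]\times(2^{t-a-1},2^{t-a}],\qquad0\le a\le t/2 .$$

Points in different boxes are incomparable. Start with the lower set generated by the boxes, and within each $Q_a$ keep only a lower set on which the sum of $z$ is least. The result is a lower set $L$ with $|L|\le CN4^t$. Lemma 4.4 gives $-Ez(L)\ge cN^{7/4}2^t$.

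For a small constant $c'$, the integrand therefore has mean at least $cN^{7/4}2^t$ when $c'N^{3/4}2^{-t-1}<\lambda\le c'N^{3/4}2^{-t}$. Each of these disjoint intervals contributes $cN^{5/2}$. □

## 5. The shape of the level curves.

Let $b=N^\beta$, $s=\lceil N^\gamma\rceil$ and $M=s^2$. The constants $\beta>0$ and $\gamma\ge2\beta+2$ will be fixed in Section 6. Throughout this section $g$ is a standard array with $|g|\le b$. The phrase "with high probability" means outside an event of probability $C/n$.

Let $t_0$ be the least integer with $2^{t_0}\ge M^5$, and let $t_1$ be the greatest with $2^{t_1}\le n/M$. Put

$$H_t=\{(i,j)\in X:ij\le4^t\}.$$

There are at most $n^4$ boxes. By Lemmas 4.3(b) and 4.4 and inequality (2.3), with high probability

$$W_g(Q)\le C_0N^{3/4}\max(|Q|,s)^{1/2}\quad\text{for every box }Q. \tag{5.1}$$

Put $\Lambda=8C_0N^{3/4}$.

LEMMA 5.1. *If (5.1) holds, $t\ge t_0$ and $\lambda\ge\Lambda2^{-t}$, then $L_\lambda\subset H_t$.*

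PROOF. Choose $(i,j)\in L_\lambda$ with the largest product $a=ij$. We may suppose that $a\ge s$. Let $U=\{(i',j'):i'>i/2,\ j'>j/2\}$. The set $L_\lambda\cap U$ has at least $a/4$ points. By the choice of $(i,j)$, it lies in the box $U\cap\{i'<2i,\ j'<2j\}$, which has at most $4a$ points.

Since $L_\lambda\setminus U$ is a lower set, (2.2) gives

$$\lambda a/4\le-g(L_\lambda\cap U)\le2C_0N^{3/4}a^{1/2}.$$

Hence $a\le(\Lambda/\lambda)^2\le4^t$. □

Fix a partition of the columns into intervals with lengths in $[s,2s)$, called *strips*. A lower set *cuts* a set if it contains some but not all of its points. For a strip $I$, let $S_I(L)$ be the union of the segments $I\times\{j\}$ cut by $L$. These sets are boxes. They occupy disjoint rows and descend as $I$ moves to the right.

Call a strip *central at scale $t$* if it is contained in $[2^t/M,M2^t]$, and put

$$J_t(L)=\sum_{I\text{ central}}|S_I(L)|^{1/2}.$$

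This is a discrete form of $\int|dx\,dy|^{1/2}$ along the boundary of $L$. It has order $2^t\log N$ for $L=H_t$. The next theorem shows that at most scales it is much smaller for $L_\lambda$.

THEOREM 5.2. *There are nonrandom numbers $\eta_t\ge N^{-1/16}$, with $\sum_{t=0}^N\eta_t\le CN^{15/16}$, such that with high probability*

$$J_t(L_\lambda)\le C\eta_t2^t\log N$$

*whenever $t_0\le t\le t_1$ and $\Lambda2^{-t}\le\lambda<\Lambda2^{1-t}$.*

PROOF. Let $\kappa=\lceil N^{3/4}\rceil$ and $K=2^\kappa$, and define

$$\eta_t=N^{-9/16}(\sigma_{t+2\kappa}-\sigma_{t-\kappa}+N^{1/2}).$$

The differences sum to at most $3\kappa\sigma_{N+2\kappa}\le CN^{3/2}$. This gives the bound on $\sum\eta_t$.

*The gain from refinement.* Let $Q$ be a $P\times R$ box whose columns form a union of strips. For a lower set $L$ of $Q$, put $J(L)=\sum_I|S_I(L)|^{1/2}$, summed over those strips. The Cauchy–Schwarz inequality gives $J(L)\le|Q|^{1/2}$.

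Realize $z$ as the masses given to unit squares by a white noise $\omega$. For a box $S$, divide the corresponding real rectangle into $K\times K$ equal cells. Let $V(S)$ be the maximum of $\omega$ over lower sets of these cells, so that $EV(S)=\sigma_\kappa|S|^{1/2}$. Taking the maximum over boxes $S\subset Q$ of width less than $2s$, put

$$\Xi=\max_S\Big\{\sigma_\kappa-\frac{V(S)-W_z(S)}{|S|^{1/2}}\Big\}_+ .$$

Lemma 4.2 gives $EW_z(S)\le C|S|^{1/2}\log N$. Gaussian concentration and a union bound then give $E\Xi\le CN^{1/2}$.

Given $L$, replace its part in each $S_I(L)$ by a set attaining $V(S_I(L))$. The result is a lower set of the $KP\times KR$ refinement of $Q$. Its mass is at least $z(L)+\sigma_\kappa J(L)-\Xi|Q|^{1/2}$. Consequently

$$E\max_L\{z(L)+\sigma_\kappa J(L)\}\le|Q|^{1/2}\{\sigma(KP,KR)+CN^{1/2}\}.$$

By Lemma 4.3(b), the same bound holds with $-g$ in place of $z$. That lemma also gives $E\max_L\{-g(L)\}\ge|Q|^{1/2}\{\sigma(P,R)-C\log N\}$.

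Apply (2.3) to both maxima, noting that $|Q|\ge s\ge b^2N$. With high probability, for all such $Q$,

$$\max_L\{-g(L)+\sigma_\kappa J(L)\}-\max_L\{-g(L)\}\le|Q|^{1/2}\{\sigma(KP,KR)-\sigma(P,R)+CN^{1/2}\}. \tag{5.2}$$

*Application to the level curves.* Assume (5.1) and (5.2), and take $t$ and $\lambda$ as in the statement. Then $L_\lambda\subset H_t$. Combine consecutive central strips into at most $M^3$ groups, with widths between $2^t/M^2$ and $3\cdot2^t/M^2$. For each group $G$, let $Q$ be the union of the segments $G\times\{j\}$ cut by $L_\lambda$. Then $J_t(L_\lambda)=\sum_QJ(L_\lambda\cap Q)$.

Each $Q$ has at most $M2^t$ rows. Hence $|Q|\le3\cdot4^t/M$ and $\lambda|Q|\le|Q|^{1/2}$. The boxes beginning in columns $[2^a,2^{a+1})$ have total width at most $C2^a$ and total height at most $4^t2^{-a}$. Only $O(\log N)$ values of $a$ occur, so

$$\sum_Q|Q|^{1/2}\le C2^t\log N. \tag{5.3}$$

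The boxes with fewer than $2^{t-\kappa}$ rows contribute at most $M^32^{t-\kappa/2}\le2^t/N$ to $J_t(L_\lambda)$. For every other box, Lemma 4.4(a) gives

$$\sigma(KP,KR)-\sigma(P,R)\le\sigma_{t+2\kappa}-\sigma_{t-\kappa}+6 .$$

Replacing $L_\lambda\cap Q$ by any lower set of $Q$ leaves a lower set of $X$. By (2.2), therefore, $-g(L_\lambda\cap Q)\ge\max_L\{-g(L)\}-\lambda|Q|$. Together with (5.2) and $\sigma_\kappa\ge cN^{9/16}$, this gives $J(L_\lambda\cap Q)\le C\eta_t|Q|^{1/2}$. Now sum by (5.3). □

We also need to bound the noise in the boxes $S_I(L)$ without the factor $N^{3/4}$ of (5.1). A *staircase* is a family of boxes $I\times H$ with distinct strips $I$, whose row intervals $H$ are disjoint and descend as $I$ moves to the right.

LEMMA 5.3. *With high probability, for $t_0\le t\le t_1$ and every staircase $\mathcal S$ in $[1,M2^t]^2$,*

$$\sum_{S\in\mathcal S}W_g(S)\le C\log N\sum_{S\in\mathcal S}|S|^{1/2}+C2^t/N .$$

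PROOF. The boxes of height greater than $M^4$ satisfy $\sum|S|^{1/2}\le(2s)^{1/2}2^t/M$. By (5.1) they contribute at most $C2^t/N$.

Put $\xi_S=W_g(S)/|S|^{1/2}$. Since $|S|\ge b^2$, Lemma 4.2 and (2.3) give $E\exp\{(\xi_S-C\log N)/4\}\le1$. Within a staircase these variables are independent. A staircase of $r$ boxes is determined by its set of strips, its set of first rows and its set of last rows. So there are at most $(eM2^t/r)^{3r}$ of them.

By a union bound, with high probability, for all $t$ and $r$ and all these staircases,

$$\sum\xi_S\le Cr\log N+12r\log(eM2^t/r)+CN\le C'r\log N+C'2^t/M^4 .$$

The last step uses $2^t\ge M^5$ and the inequality $\log x\le\log y+x/y$ with $y=eM^5$.

Apply this bound separately to the remaining boxes with $4^a\le|S|<4^{a+1}$, and multiply by $2^{a+1}$. As $2^a\le(2s)^{1/2}M^2$, the additive terms sum to at most $C2^t/N$. □

## 6. Justification of normal simulation in the plane.

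PROOF OF THEOREM 3.2. *Truncation.* Let $\tilde g$ be the standardized version of $g1\{|g|\le b/2\}$. Then $|\tilde g|\le b$, its $q$th absolute moment is bounded, and $\|g(x)-\tilde g(x)\|_p\le Cb^{1-q/p}$. Choose $\beta$ so that $b^{1-q/p}\le N^{-7}$.

Use subadditivity, (4.1) and Markov's inequality. Outside an event of probability $C/N$ we have $|F(g)^{1/2}-F(\tilde g)^{1/2}|\le N^{-3}$ and $F(g)^{1/2}\le N^4$, and hence $|F(g)-F(\tilde g)|\le3N$. The same applies to $z$.

It therefore suffices, after enlarging $A$, to couple two standard arrays $g$ and $h$ bounded by $b$. Choose $\gamma\ge2\beta+2$ so that $s^{c_0}\ge N^4$.

*The coupling.* Let $I_1,\dots,I_m$ be the strips in increasing order. Divide $I_u\times I_v$ into its rows if

$$\min(v,m+1-v)\le\min(u,m+1-u),$$

and into its columns otherwise. Call the pieces *tiles*. Independently for each tile $\tau$, couple $g(\tau)$ and $h(\tau)$ to the same normal variable by Lemma 4.3(a). Then draw the entries from their conditional laws given the sums. With $D=g-h$, the variables $D(\tau)$ are independent and centered, and

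$$\|D(\tau)\|_p\le Cs^{1/2-c_0}. \tag{6.1}$$

By (2.1),

$$F(g)-F(h)\le2\langle D,g^*\rangle=2\int_0^\infty\big[D(\{g^*>\lambda\})-D(L_\lambda)\big]\,d\lambda .$$

We shall bound $-\int_0^\infty D(L_\lambda)\,d\lambda$ from above. The other term is treated by reflecting $X$ through its center and changing signs. Interchanging $g$ and $h$ then bounds $F(h)-F(g)$. We assume the conclusions of Section 5 for both arrays and for their transposed and reflected versions.

*Large $\lambda$.* Let $\lambda_0=\Lambda2^{-t_0}$ and $f=\min(g^*+\lambda_0,0)$. The range $\lambda\ge\lambda_0$ contributes $\langle D,f\rangle$. By Lemma 5.1, the isotonic function $f$ is supported in the corner square of side $4^{t_0}$.

Write $F_0$ for the functional $F$ on this square. Since $\|f\|^2\le\langle g^*,f\rangle=\langle g,f\rangle$, we have $\|f\|\le F_0(g)^{1/2}$. Thus

$$\langle D,f\rangle\le F_0(g)^{1/2}\{F_0(g)^{1/2}+F_0(-h)^{1/2}\}.$$

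By (4.1) each square root has mean $O((\log N)^3)$. The contribution is therefore at most $2N$ outside an event of probability $CN^{-1/4}$.

Divide the remaining range into the bands $\Lambda2^{-t}\le\lambda<\Lambda2^{1-t}$, $t>t_0$. In band $t$ we have $L_\lambda\subset H_t$.

*Small $\lambda$.* For $t_1<t\le N$, the set $H_t$ is covered by $O(\log N)$ disjoint boxes of at most $C4^t$ points each. So (5.1) gives $|D(L_\lambda)|\le C\Lambda2^t\log N$. There are $O(\log N)$ such bands, and together they contribute $O(N^{3/2}(\log N)^2)$. For $\lambda<\Lambda2^{-N}$, apply (5.1) to $X$ itself. This range contributes $O(N^{3/2})$.

*Whole tiles.* Let $t_0<t\le t_1$. The segments $I_u\times\{j\}$ contained in a lower set $L\subset H_t$ form a lower set of pairs $(u,j)$ with $uj\le4^t/s$. This region is covered by at most $N+1$ disjoint boxes of at most $4^t/s$ pairs.

Give a segment the value of its $D$-sum if it is a tile, and zero otherwise. By Lemma 4.2 and (6.1),

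$$E\max_{L\subset H_t}\Big|\sum_{\text{row tiles }\tau\subset L}D(\tau)\Big|\le CN^2s^{-c_0}2^t .$$

The same holds for column tiles. The contribution of whole tiles from all these bands thus has mean modulus at most $C\Lambda N^3s^{-c_0}\le C$. It is at most $N$ outside an event of probability $C/N$.

*Cut tiles.* Again let $t_0<t\le t_1$. We consider row tiles; column tiles are treated by transposition. Each row contains at most one cut row tile, and that tile contributes at most $4bs$ to $|D(L_\lambda)|$.

Let $(i,j)\in L_\lambda$ belong to a cut row tile in $I_u\times I_v$. If $m+1-v\le\min(u,m+1-u)$, then $j\ge n/8$. In that case $i\le8\cdot4^t/n\le8\cdot2^t/M$ and $n-j\le2(i+s)\le C2^t/M$.

Otherwise $v\le\min(u,m+1-u)$, so that $j\le2(i+s)$. We also have $j\le4^t/i$. If $I_u$ is not central, one of these two inequalities gives $j\le C2^t/M$. The tiles considered so far therefore contribute at most $Cbs2^t/M\le C2^t/N$.

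In a central strip $I_u$, the cut row tiles with $v\le\min(u,m+1-u)$ form a box contained in $S_{I_u}(L_\lambda)$. These boxes form a staircase in $[1,M2^t]^2$. Apply Lemma 5.3 to both $g$ and $h$, and then Theorem 5.2. Altogether the cut row tiles contribute at most

$$C(\log N)J_t(L_\lambda)+C2^t/N\le C\eta_t2^t(\log N)^2$$

to $|D(L_\lambda)|$. Integration over the bands gives

$$C\Lambda(\log N)^2\sum_t\eta_t\le CN^{27/16}(\log N)^2 .$$

This dominates all the other contributions. □

PROOF OF THEOREM 3.1. The difference $F-\bar\chi^2_k$ is nonnegative with mean 1. For $d=2$, the result therefore follows from Theorem 3.2 and Lemmas 2.1 and 4.5.

Let $d=1$. For continuous errors, [1] shows that $F(g)$ has the law of $\sum_iS_i^2/n_i$. Here the $n_i$ are the cycle lengths of a uniform random permutation of $n$ objects. Given these lengths, the $S_i$ are independent sums of $n_i$ errors. The identity extends to all error laws by continuity of $F$.

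The expected number of cycles of length $j$ is $1/j$. Thus $\delta=\sum_{j\le n}1/j$, and Lemma 4.3(a) gives a coupling with $E|F(g)-F(z)|\le C\sum_jj^{-1-c_0}\le C$. Apply Markov's inequality and Lemma 2.1 with $u=(\log n)^{1/4}$. □

## 7. A comparison with three or more independent variables.

In this section $\mathrm{Av}$ and $L_\lambda$ refer to the normal array $z$. The following identity measures the response of $F$ to a change of kurtosis. Its first step is the integration by parts used for degrees of freedom by Meyer and Woodroofe [14].

THEOREM 7.1. *On any finite partially ordered set with unit weights,*

$$E\sum_x\{3z(x)-z(x)^3\}z^*(x)=E\sum_B\big\{|B|^{-1}-\mathrm{Av}(B)^2\big\}, \tag{7.1}$$

*where $B$ ranges over the solution blocks of $z$.*

PROOF. The map $z\mapsto z^*$ is Lipschitz. Almost everywhere, $\partial z^*(x)/\partial z(x)=1/|B|$ for the solution block $B$ containing $x$. Put $V_B=\sum_{x\in B}\{z(x)-\mathrm{Av}(B)\}^2$. Integration by parts shows that the left side of (7.1) equals

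$$E\sum_B|B|^{-1}\sum_{x\in B}\{1-z(x)^2\}=E\sum_B\{1-V_B/|B|-\mathrm{Av}(B)^2\}.$$

Fix a set $B$. Multiplying the residuals $z(x)-\mathrm{Av}(B)$, $x\in B$, by a common positive number does not change whether $B$ is a solution block. The variable $V_B$ is independent of the direction of these residuals, of $\mathrm{Av}(B)$, and of the data outside $B$. It is therefore independent of the event that $B$ is a solution block. Since $EV_B=|B|-1$, the identity follows. □

For the rest of the section let $d\ge3$. We show that the right side of (7.1) is at least a fixed fraction of $\delta$. This requires an upper bound on $\delta$ without the logarithmic factors of [10].

LEMMA 7.2. *$\delta\le Cn^{d-2}$.*

PROOF. Let $Q$ be a box with a side of length at most $r\le n$. Bisect every side $j$ times, as evenly as possible, leaving single points undivided. For a lower set $L$ of $Q$, let $L^{(j)}$ be the union of the resulting cells contained in $L$. Then $L^{(N)}=L$, and $L^{(j)}$ determines $L^{(j-1)}$.

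Within a cell, each coordinate varies by at most $2^{-j}$ times the corresponding side of $Q$. Shifting $L$ in one coordinate at a time gives $|L\setminus L^{(j)}|\le d2^{-j}|Q|$. Applying (B) to the slices across the short side shows that $L^{(j)}$ takes at most $\exp\{C\min(r,2^j)2^{j(d-2)}\}$ values. The Gaussian maximal inequality, applied to the successive differences, gives

$$E\max_L|z(L^{(j)})|\le C|Q|^{1/2}\sum_{i=0}^j\{\min(r,2^i)2^{i(d-3)}\}^{1/2}. \tag{7.2}$$

Since $\operatorname{Var}W_z(Q)\le|Q|$, it follows that $EW_z(Q)^2/|Q|\le Crn^{d-3}\log^2(2n/r)$.

At most $C\log^{d-1}(2n/2^a)$ boxes of $\mathcal Q$ have smallest dyadic index $a$, and for these we may take $r=2^a$. Lemma 4.1 now gives

$$\delta\le Cn^{d-3}\sum_{2^a\le n}2^a\log^{d+1}(2n/2^a)\le Cn^{d-2}.\qquad\square$$

LEMMA 7.3. *The expected number of solution blocks consisting of one point is at least $cn^{d-2}$.*

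PROOF. Put $m=n^{d-1}$ and fix $0<\lambda<1/(6dn)$. We first show that $L_\lambda$ has many maximal points.

Some layer $\{x:\sum_ix_i=\text{constant}\}$ has at least $m/d$ points. Form a lower set $L$ from all earlier layers and the points of this layer at which $z<0$. The earlier layers contribute $O_P(n^{d/2})=o_P(m)$. So $-z(L)\ge m/(3d)$ with probability tending to one. On that event (2.2) gives

$$-z(L_\lambda)\ge m/(6d). \tag{7.3}$$

Use the approximations of Lemma 7.2 with $Q=X$ and $j=N-a$, where $a$ is a fixed integer. By (7.2), $E\max_L|z(L^{(j)})|\le Cm2^{-a/2}$.

At most $dm$ lines in the direction $(1,\dots,1)$ meet $X$. On each of them, $L\setminus L^{(j)}$ lies among the first $2^a$ points outside $L^{(j)}$. Also, $L$ is determined by $L^{(j)}$ and the maximal points of $L$ outside $L^{(j)}$. For $0<\theta<1$, the number of lower sets with at most $\theta m$ maximal points is therefore at most

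$$\exp\{Cm2^{-a(d-1)}+\theta m\log(ed2^a/\theta)\}.$$

Since $|L\setminus L^{(j)}|\le d2^am$, the expected maximum of $|z(L)|$ over these sets is at most

$$Cm\{2^{-a}+2^a\theta\log(ed2^a/\theta)\}^{1/2}.$$

Choose $a$ large and then $\theta$ small. By Markov's inequality and (7.3), $L_\lambda$ has more than $\theta m$ maximal points with probability at least $3/4$.

Call a point *good* if $|z|\le w$ there and at each of its immediate predecessors. The maximal points of a lower set, together with their immediate predecessors, number at most $d(d+1)m$. If $\theta m/2$ of the maximal points are not good, then at least $\theta m/(2d+2)$ of these points have $|z|>w$. By (B), the probability that this happens for some lower set is at most

$$e^{Cm}\Pr\{|z(x)|>w\}^{\theta m/(2d+2)}.$$

This tends to zero if the constant $w$ is large. Let $E_x(\lambda)$ be the event that $x$ is a good maximal point of $L_\lambda$. We have shown, uniformly in $\lambda$, that

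$$\sum_x\Pr\{E_x(\lambda)\}\ge\theta m/4. \tag{7.4}$$

Now let $f$ be the isotonic regression of $z$ on $X\setminus\{x\}$ with the induced order. Put $\Gamma_x=[\max_{y\prec x}f(y),\min_{y\succ x}f(y)]$, with infinite endpoints for empty sets. This interval is independent of $z(x)$. If $z(x)\in\Gamma_x$, then $z^*$ is $f$ extended by the value $z(x)$, and almost surely $\{x\}$ is a solution block. We claim that

$$\Pr(-\lambda\in\Gamma_x)\ge e^{-2dw^2}\Pr\{E_x(\lambda)\}. \tag{7.5}$$

Suppose that $E_x(\lambda)$ occurs. Write $\Psi(L)=z(L)+\lambda|L|$ and $L^0=L_\lambda\setminus\{x\}$. Subtract $w$ from the data at each immediate predecessor of $x$, and let $L$ be a lower set of $X\setminus\{x\}$.

If $L$ contains all these predecessors, then $L\cup\{x\}$ is a lower set of $X$. Hence $\Psi(L)\ge\Psi(L^0)$ before the subtraction, and both sides fall by the same amount. Otherwise $L$ is itself a lower set of $X$. Then $\Psi(L)\ge\Psi(L_\lambda)\ge\Psi(L^0)-w$ beforehand, and $\Psi(L^0)$ falls by at least $w$ more than $\Psi(L)$.

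Thus $L^0$ is a minimizer on $X\setminus\{x\}$ for the new data. It contains every predecessor of $x$ and no successor, so $-\lambda\in\Gamma_x$ for the new data. On $E_x(\lambda)$ the translation multiplies the normal density by at least $e^{-2dw^2}$. This proves (7.5).

Integrate (7.5) against the normal density over $0<\lambda<1/(6dn)$, and sum over $x$ by (7.4). The result is at least $cm/n$. □

PROOF OF THEOREM 3.3. Lemmas 7.2 and 7.3 give $\delta\ge cn^{d-2}$ and $E\sum_B|B|^{-1}\ge c\delta$.

For fixed $\lambda>0$, (B) gives $\Pr(|L_\lambda|=a)\le\exp(Ca^{1-1/d}-\lambda^2a/2)$. The same holds for $\{z^*>\lambda\}$. So the number of points with $|z^*|>\lambda$ has bounded second moment. Since $|z^*|\le\max|z|$,

$$E\sum_B\mathrm{Av}(B)^2\le\lambda^2\delta+C_\lambda\log n .$$

Taking $\lambda$ small, we find that the right side of (7.1) is at least $c_1\delta$ for some $c_1>0$ and all large $n$.

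Define $\psi(y)=\sum_xE\{z^*(x)\mid z(x)=y\}$. This function is nondecreasing, because isotonic regression is monotone in the data. It is odd, by reflection of the grid. For $Z\sim N(0,1)$ we have shown that $E\{(3Z-Z^3)\psi(Z)\}\ge c_1\delta$.

Let $\zeta$ be smooth, even and compactly supported, with $0\le\zeta\le1$ and $\zeta=1$ on $[-a,a]$, where $a\ge2$. Put $u(y)=(3y-y^3)\zeta(y)$. Outside $[-a,a]$ the product $(3y-y^3)\psi(y)$ is nonpositive. Hence $E\{u(Z)\psi(Z)\}\ge c_1\delta$. As $E\{Z(3Z-Z^3)\}=0$, we may fix $a$ so large that $|E\{Zu(Z)\}|\le c_1/2$.

For small $\epsilon>0$ set

$$g(x)=\{z(x)+\epsilon u(z(x))\}/v,\qquad v^2=E\{Z+\epsilon u(Z)\}^2\le1+\tfrac32c_1\epsilon .$$

The law of $g(x)$ does not depend on $n$. It is symmetric with variance 1. It has a smooth density whose logarithm has second derivative $-1+O(\epsilon)$ uniformly. It tends to $N(0,1)$ in total variation as $\epsilon\to0$. By (2.1),

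$$EF(g)\ge\frac{1+2c_1\epsilon}{1+\frac32c_1\epsilon}\,\delta .$$

Both $F(g)^{1/2}$ and $F(z)^{1/2}$ are Lipschitz functions of $z$, with constants independent of $n$, and so have bounded variances. Since $\delta\to\infty$, each of $F(g)$ and $F(z)$, divided by its mean, tends to one in probability. Finally $F-\bar\chi_k^2=O_P(1)$. □

## 8. Applications to hypothesis testing.

Suppose that $y(x)=\mu(x)+\sigma g(x)$ is observed at each $x\in X$, where $g$ is standard and $\sigma$ is known. To test that $\mu$ is constant against the alternative that it is isotonic, one computes the normal-theory P-value

$$\bar P=\sum_{\ell=2}^kP(\ell,k)\Pr\{\chi^2_{\ell-1}\ge\bar\chi_k^2(y/\sigma)\}, \tag{8.1}$$

with $\bar P=1$ when the statistic vanishes. Here the $P(\ell,k)$ are the level probabilities estimated by the simulation in [11]. We treat them as exact.

Fix $0<\alpha<1$. For $d\le2$, Theorem 3.1 shows that the null probability of $\bar P\le\alpha$ tends to $\alpha$. The convergence is uniform over standardized error laws with a given bound on the $q$th absolute moment. No symmetry or density is required, so Bernoulli, Poisson and exponential errors are covered. The conclusion also holds uniformly in a common number of replications per cell, since standardized cell means have bounded $q$th moments. For $d\ge3$ and the errors of Theorem 3.3, the same null probability tends to one.

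When $\sigma$ is unknown and there is one observation per cell, the likelihood ratio statistic is $\bar E_k^2=\bar\chi_k^2(y)/\sum_x\{y(x)-\bar y\}^2$. Under the hypothesis its denominator is $k\sigma^2\{1+O_P(k^{-c})\}$. For $d\le2$ we have $\bar\chi^2_k(g)=O_P(N^6)$, so $k\bar E_k^2-\bar\chi_k^2(g)\to0$ in probability. By Lemma 2.1 and Theorem 3.1, this test also has asymptotically correct size. For $d\ge3$ and the errors of Theorem 3.3, the ratio of the two statistics tends to one, and the size again tends to one.

These conclusions are asymptotic. The planar bound decreases slowly, the exponent $1/16$ is not claimed to be best, and nothing is asserted for small tables. In every dimension, a test of guaranteed level under identically distributed errors is obtained by fitting random permutations of the observations in place of normal variates. With three or more independent variables, normal critical values cannot be relied on even for very large grids.

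## REFERENCES

[1] ABRAMSON, J., PITMAN, J., ROSS, N. and URIBE BRAVO, G. (2011). Convex minorants of random walks and Lévy processes. *Electron. Commun. Probab.* **16** 423–434.

[2] BARLOW, R. E., BARTHOLOMEW, D. J., BREMNER, J. M. and BRUNK, H. D. (1972). *Statistical Inference Under Order Restrictions.* Wiley, New York.

[3] BHATIA, D. P., PRASAD, M. A. and ARORA, D. (1997). Asymptotic results for the number of multidimensional partitions of an integer and directed compact lattice animals. *J. Phys. A* **30** 2281–2285.

[4] CHATTERJEE, S., GUNTUBOYINA, A. and SEN, B. (2018). On matrix estimation under monotonicity constraints. *Bernoulli* **24** 1072–1100.

[5] CHENG, X., OTTO, F. and PALMIERI, M. (2026). Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726.

[6] COFFMAN, E. G., JR. and SHOR, P. W. (1991). A simple proof of the $O(\sqrt n\log^{3/4}n)$ upright matching bound. *SIAM J. Discrete Math.* **4** 48–57.

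[7] FREEDMAN, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

[8] GOLDSTEIN, L., NOURDIN, I. and PECCATI, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Ann. Appl. Probab.* **27** 1–47.

[9] GROENEBOOM, P. and PYKE, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* **11** 328–345.

[10] HAN, Q., WANG, T., CHATTERJEE, S. and SAMWORTH, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* **47** 2440–2471.

[11] LEE, C.-I. C. (1983). The Min-Max algorithm and isotonic regression. *Ann. Statist.* **11** 467–477.

[12] LEIGHTON, T. and SHOR, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9** 161–187.

[13] MARTIN, J. B. (2004). Limiting shape for directed percolation models. *Ann. Probab.* **32** 2908–2937.

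[14] MEYER, M. and WOODROOFE, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28** 1083–1104.

[15] OTTO, F., PALMIERI, M. and WAGNER, C. (2025). On minimizing curves in a Brownian potential. arXiv:2503.12471.

[16] SHOR, P. W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* **6** 179–200.

[17] SOLOFF, J. A., GUNTUBOYINA, A. and PITMAN, J. (2019). Distribution-free properties of isotonic regression. *Electron. J. Statist.* **13** 3243–3253.

[18] SPARRE ANDERSEN, E. (1954). On the fluctuations of sums of random variables II. *Math. Scand.* **2** 195–223.
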